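# Null controllability and rapid stabilization of the heat equation in arbitrarily fast moving domains with a cone condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dirichlet heat equation with an interior control in a non-cylindrical domain of any space dimension. The sections are uniformly bounded. Their intersections over short time intervals are connected and contain a control ball of fixed radius. Locally in space and time, they lie above $L$-Lipschitz graphs in a common direction. Neither a speed nor a modulus of continuity in time is prescribed for these graphs. We prove that the system is rapidly stabilizable by linear feedback for every $L$, and null controllable in any time if $L<1$. If $L<1/\sqrt2$, both results allow a bounded potential. The constants do not depend on how fast the graphs move. In particular, if a bounded connected $C^1$ domain is deformed continuously in the $C^1$ topology, the system is null controllable at cost $\exp(C_\varepsilon T^{-1-\varepsilon})$ for every $\varepsilon>0$.

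## 1 Introduction and Main results

Two basic questions about a controlled parabolic equation are whether every state can be driven to zero in a given time, and whether a feedback can impose any prescribed decay rate. For the heat equation in a smooth cylinder both answers are positive. Null controllability was proved in [1] and [2], and its cost in time $T$ is of order $e^{C/T}$ (see [3]). The decay rate $\lambda$ can be reached with overshoot $e^{C\sqrt\lambda}$ ([4]). Null controllability is also known for several classes of fixed Lipschitz domains ([5], [6]).

For moving domains, the usual method is to pull the equation back to a cylinder. Controllability was obtained in this way in [7] and [8] for smooth sections, and in [9] and [10] for free boundary and degenerate problems in one dimension. The velocity of the domain becomes a drift coefficient, so the motion must be differentiable and the estimates depend on its speed. Stabilization on a moving interval was studied by backstepping in [11], for an analytic boundary function. Li, Tang and Gao [12] treated the interval $(0,(1+kt)^\alpha)$. They showed that the expansion destroys exponential stability, and restored it by boundary feedback for $\alpha\le1$.

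These works lead to the question of how much the motion of the boundary has to be restricted. We show that, in every dimension, its speed need not be restricted at all. To our knowledge, in dimension $d\ge2$ this is new even for a ball whose radius is merely continuous in time.

Let $J=[0,T_0]$ or $J=[0,+\infty)$, and let $Q=\{(x,t)\mid t\in J,\ x\in\Omega_t\}$ be relatively open in $\mathbb R^d\times J$. Consider the system
$$
\begin{cases}
u_t-\Delta u=V(x,t)u+\mathbf 1_{\mathcal O}U&\text{in }Q,\\
u=0&\text{on the lateral boundary of }Q,\\
u(x,0)=u_0(x)&\text{in }\Omega_0.
\end{cases}\tag{1.1}
$$
Here $V$ is real and Borel with $|V|\le M$, and $\mathcal O\subset Q$ is a Borel set with sections $\omega_t$. Functions are extended by zero, and $\|\cdot\|$ is the norm of $L^2(\mathbb R^d)$.

Fix $\theta\in(0,\pi)$ and put $\sigma=\cos(\theta/2)$. For a unit vector $\nu$, let $\Gamma(\nu)=\{v\mid v\cdot\nu>\sigma|v|\}$ be the cone of aperture $\theta$. We assume that there are $r_0,D_0>0$ with the following properties.

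**(H1)** For every $(x_0,t_0)\in\mathbb R^d\times J$ there is a unit vector $\nu$ such that, for $t\in J$ with $|t-t_0|\le r_0$ and $x,y\in B(x_0,r_0)$,
$$y\in\Omega_t,\quad x-y\in\Gamma(\nu)\quad\Longrightarrow\quad x\in\Omega_t .$$

**(H2)** Each $\Omega_t$ has diameter at most $D_0$. For every compact interval $I\subset J$ of length at most $r_0$, the open set $\Omega_I=\bigcap_{t\in I}\Omega_t$ is connected, and $B\times I\subset\mathcal O$ for some ball $B$ of radius $r_0$.

Condition (H1) says that the sections lie locally above graphs with Lipschitz constant $L=\cot(\theta/2)$. The graphs may oscillate arbitrarily fast in time, and may jump. We call $d,\theta,r_0,D_0,M$ the *data*.

Since no change of variables is available, the Dirichlet condition is understood in the generalized sense of potential theory ([13]). Let $X$ be Brownian motion with generator $\Delta$, and let $G_s(y)=(4\pi s)^{-d/2}e^{-|y|^2/4s}$. For $s\le t$ set
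$$
S(t,s)f(x)=\mathbb E_x\Big[f(X_{t-s})\,e^{\int_0^{t-s}V(X_r,t-r)dr}\,;\ (X_r,t-r)\in Q\ \text{ for all }r\in[0,t-s]\Big].
$$
The solution of (1.1) is $u(t)=S(t,0)u_0+\int_0^tS(t,r)\mathbf 1_{\omega_r}U(r)\,dr$. For smooth $Q$ this is the usual solution, by the Feynman–Kac formula.

**Lemma 1.1.** *We have $S(t,r)S(r,s)=S(t,s)$, and for $f\in L^2$, $t>s$ and every $x$,*
$$|S(t,s)f(x)|\le e^{M(t-s)}\,\mathbf 1_{\Omega_t}(x)\,(G_{t-s}*|f|)(x).\tag{1.2}$$
*In $Q\cap\{t>s\}$, the function $z=S(\cdot,s)f$ is continuous, belongs to $W^{2,1}_{p,\rm loc}$ for all $p<\infty$, and solves $z_t-\Delta z=Vz$. The adjoint $S(t,s)^*$ is the solution operator for the time-reversed domain and potential. If open sets $Q_n$ increase to $Q$, their solution operators converge strongly to $S(t,s)$.*

The proof is in the Appendix. All our estimates involve one exponent.

**Definition 1.1.** A number $\beta>1$ is *admissible* if

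(i) $V=0$ and $\beta>\pi/\theta$, or

(ii) $\beta<2$ and $2\sigma^\beta<(\beta-1)(1-\sigma^2)$.

An admissible $\beta<2$ exists if $V=0$ and $L<1$. It exists for every bounded $V$ if $L<1/\sqrt2$, that is, $\sigma^2<1/3$.

**Theorem 1.1.** *Assume (H1) and (H2), and suppose that $V=0$ and $L<1$, or that $L<1/\sqrt2$. Then (1.1) is null controllable in any time. More precisely, let $\beta<2$ be admissible and $\gamma>\beta/(2-\beta)$. For every $T\in J\cap(0,1]$ and $u_0\in L^2(\Omega_0)$, there is a control such that*
$$u(T)=0,\qquad \sup_{0<t<T}\|U(t)\|\le e^{CT^{-\gamma}}\|u_0\|,$$
*where $C$ depends only on the data, $\beta$ and $\gamma$.*

**Theorem 1.2.** *Assume (H1) and (H2) with $J=[0,+\infty)$, and let $\beta$ be admissible. For every $\lambda\ge1$ there are linear operators $\mathcal K(t)$ on $L^2$, of norm at most $e^{C\lambda^{\beta/2}}$, such that every solution with $U(t)=\mathcal K(t)u(t)$, started at any time $s\geq0$, satisfies*
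$$\|u(t)\|\le e^{C\lambda^{\beta/2}}e^{-\lambda(t-s)}\|u(s)\|,\qquad t\ge s .$$
*Here $C$ depends only on the data and $\beta$. In particular, if $V=0$, the system is rapidly stabilizable for every $L$.*

Both results follow from the next inequality.

**Theorem 1.3.** *Assume (H1) and (H2), and let $\beta$ be admissible. There are $C>0$ and $h_0\in(0,1)$, depending only on the data and $\beta$, such that for $0<h\le h_0$, $[s,s+h]\subset J$ and $z=S(\cdot,s)f$,*
$$\|z(s+h)\|\le e^{Ch^{-\beta}}\|z\|_{L^2(\mathcal O\cap\{s<t<s+h\})}+e^{-1/h}\|f\| .\tag{1.3}$$

**Corollary 1.1.** *Let $\Omega$ be a bounded connected $C^1$ domain, let $\omega\subset\Omega$ be open and nonempty, and let $V$ be bounded.*

*(1) Let $\Psi_t$, $0\le t\le T_0$, be $C^1$ diffeomorphisms of $\mathbb R^d$ such that $\Psi$ and $D_x\Psi$ are continuous in $(x,t)$. For $\Omega_t=\Psi_t(\Omega)$ and $\omega_t=\Psi_t(\omega)$, the conclusion of Theorem 1.1 holds for every $\gamma>1$.*

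*(2) Suppose that $0\in\Omega$ and $x\cdot n(x)>0$ on $\partial\Omega$, where $n$ is the outer normal. Let $\Omega_t=l(t)\Omega$ and $\omega_t=\omega$, where $l:[0,+\infty)\to[1,l_*]$ is lower semicontinuous. Then the conclusions of Theorems 1.1 and 1.2 hold for all $\gamma>1$ and $\beta>1$. The constants depend on $l$ only through $l_*$.*

**Remark 1.1.** In Corollary 1.1 one cannot take $\gamma<1$, even for a fixed smooth domain ([3]). We do not reach the endpoint $\gamma=1$, and we do not decide null controllability for $L\ge1$. The feedback of Theorem 1.2 uses $Q$, $\mathcal O$ and $V$ up to $(2\lambda)^{-1/2}$ time units ahead.

**Remark 1.2.** Theorem 1.1 involves the motion only on $[0,T]$, so it applies to expanding domains with any growth at infinity. Boundary controls are obtained as usual by restriction from a larger domain. For example, take $\Omega_t=(-1,l(t))$ with $l\ge1$ continuous, and $\omega_t=(-3/4,-1/4)$. The trace at $x=0$ is then a null control for the system of [12], acting at the fixed end.

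The idea of the proof is that the solution itself limits the relevant speed of the boundary. A solution that loses only a factor $e^{-1/h}$ in time $h$ cannot travel much faster than $1/h$, and it can live only inside $Q$. We find a point where it is large, such that at all nearby times $Q$ contains a point reachable from it at speed $C/h$. By (H1), $Q$ then contains a whole space-time cone. In this cone we use interior estimates only.

Several tools are borrowed. The spatial Carleman weight in case (ii), and with it the number $1/\sqrt2$, comes from Li and Šverák [14]. Averaging in time against an entire function is in the spirit of [15], and the continuation off the axis of a cone is modelled on axially symmetric potentials ([16]). Following points of concentration backward in time before using Carleman estimates resembles an argument of Tao [17]. For the passage from weak observability to stabilization see [18], and for the concatenation of short time intervals see [1] and [19].

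Section 2 proves Theorem 1.3. Section 3 derives Theorems 1.1 and 1.2. Section 4 is an appendix containing the proofs of Lemma 1.1, of a geometric lemma, and of Corollary 1.1.

## 2 The observability of (1.1)

We write $B_r=B(0,r)$. The first lemma involves no geometry.

**Lemma 2.1.** *For $\varepsilon\in(0,1)$ there are $A\ge1$, $\rho\in(0,1/2)$ and $N_0$, depending only on $d$ and $\varepsilon$, with the following property. Let $N\ge N_0$ be an integer, and let $w\ge0$ be a bounded Borel function on $\mathbb R^d\times[-N,0]$ with*
$$w(x,t)\le e^{s}\int G_s(y)\,w(x+y,t-s)\,dy,\qquad -N\le t-s<t\le0 .\tag{2.1}$$
*Suppose that $0<\sup w\le e^{3N}w(x_0,0)$ for some $x_0$. Then there are $x_*\in\mathbb R^d$, $t_*\in[-3N/4,-N/4]$ and $a\ge e^{-AN}w(x_0,0)$ such that, for $|t|\le N/4$, the function $\tilde w(x,t)=a^{-1}w(x_*+\rho x,\,t_*+\rho^2t)$ satisfies:*

*(a) $\tilde w(x,t)\le e^{|x|+A(1+|t|)}$ for all $x$;*

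*(b) $\tilde w(y,t)>0$ for some $y$ with $|y|\le\varepsilon+A|t|$;*

*(c) if $|t|\le1$, then $\tilde w(\cdot,t)\ge1$ on at least half of every ball of radius $\varepsilon$ contained in $B_1$.*

**Proof of Lemma 2.1.** (1) *A backward chain of points.* Put $C_1=e\int G_1(y)e^{2|y|}dy$. Given $x_n$ with $n<N$ and $w(x_n,-n)>0$, set
$$m_n=\sup_y\, w(y,-n-1)e^{-|y-x_n|}.$$
By (2.1), $w(x,t)\le C_1m_ne^{|x-x_n|}$ for $-n-1\le t\le-n$. In particular $C_1m_n\ge w(x_n,-n)>0$. Choose $x_{n+1}$ at which at least half of the supremum $m_n$ is attained. Define
$$a_n=\log w(x_n,-n),\qquad c_n=a_{n+1}-a_n+\log(2C_1).$$
Then $c_n\ge|x_{n+1}-x_n|+[\log(C_1m_n)-a_n]$, and the bracket is nonnegative. Hence
$$|x_{n+1}-x_n|\le c_n,\qquad w(x,t)\le e^{a_n+c_n+|x-x_n|}\quad(-n-1\le t\le-n).\tag{2.2}$$
Suppose that $-n-1\le t<-n$ and that $w(\cdot,t)$ vanishes on $B(x_n,D)$. Then (2.1) at $(x_n,-n)$ and (2.2) give $e^{a_n}\le C_1e^{a_n+c_n-D}$. Therefore
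$$\operatorname{dist}\big(x_n,\{w(\cdot,t)>0\}\big)\le c_n+\log C_1\quad(-n-1\le t<-n).\tag{2.3}$$

(2) *A good index.* We have $c_n\ge0$ and $\sum_{n<N}c_n\le C_2N$, where $C_2=3+\log(2C_1)$. Put $c_n=0$ for the other integers $n$. By the Hardy–Littlewood maximal inequality on $\mathbb Z$, all but at most $N/4$ integers $j$ satisfy
$$\sum_{|n-j|\le k}c_n\le12C_2(2k+1)\quad\text{for all }k\ge0 .$$
Fix such a $j$ in $[N/3,2N/3]$. Then
$$c_n+|a_n-a_j|+|x_n-x_j|\le C(1+|n-j|),\qquad a_j\ge a_0-N\log(2C_1).$$
Move the origin to $(x_j,-j)$ and divide $w$ by $e^{a_j}$. By (2.2) and (2.3), there is $A_0=A_0(d)$ such that, for $j-N\le t<j$,
$$w(0,0)=1,\qquad w(x,t)\le e^{|x|+A_0(1+|t|)},\qquad \operatorname{dist}\big(0,\{w(\cdot,t)>0\}\big)\le A_0(1+|t|).\tag{2.4}$$

(3) *An almost maximal point.* For $t\le0$ let $F(x,t)=w(x,t)e^{-2|x|-(A_0+1)|t|}$. Then $F(0,0)=1$ and $F\le e^{A_0-|x|-|t|}$. Choose $(\bar x,\bar t)$ with $(1+\rho)F(\bar x,\bar t)\ge\sup F$. It follows that $|\bar x|+|\bar t|\le A_0+1$ and $\bar w:=w(\bar x,\bar t)\ge1/2$. For $N_0$ large and $0<s\le1$, we also have
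$$w(\bar x+y,\bar t-s)\le\bar w\,H(y,s),\qquad H(y,s)=(1+\rho)e^{2|y|+(A_0+1)s}\ge1 .$$
Let $E_s=\{y\mid w(\bar x+y,\bar t-s)<\bar w/2\}$. Then $w(\bar x+y,\bar t-s)\le\bar w(H-\frac12\mathbf 1_{E_s})$. So (2.1) at $(\bar x,\bar t)$ gives
$$\frac12\int_{E_s}G_s\,dy\le\int G_sH\,dy-e^{-s}\le C(d)\rho,\qquad \rho^2\le s\le3\rho^2 .$$
For these $s$ we have $G_s\ge c\rho^{-d}$ on $B_\rho$, and thus $|E_s\cap B_\rho|\le C(d)\rho^{d+1}$. Fix $\rho$ so small that this is at most $\frac12|B_{\varepsilon\rho}|$.

In the present normalization take $(x_*,t_*)=(\bar x,\bar t-2\rho^2)$ and $a=1/4$. Then (c) holds, and it implies (b) for $|t|\le1$. For $A$ large, (2.4) gives (a), and gives (b) for $|t|\ge1$. The bounds on $t_*$ and $a$ follow from those on $j$ and $a_j$. $\square$

The next two lemmas are standard Carleman computations. We include them because the dependence on the length of the time interval matters. The symbols $\nabla$ and $D^2$ refer to $x$.

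**Lemma 2.2.** *Let $Y\in W^{2,1}_2$ have compact support, let $\Phi$ and $b$ be smooth near this support, and put $v=e^\Phi Y$. Then*
$$\iint e^{2\Phi}|Y_t-\Delta Y|^2\ge4\iint(D^2\Phi+bI)\nabla v\cdot\nabla v+\iint\big[4(D^2\Phi-bI)\nabla\Phi\cdot\nabla\Phi+\mathcal R\big]v^2,$$
*where $\mathcal R=\Phi_{tt}+4\nabla\Phi\cdot\nabla\Phi_t-\Delta^2\Phi-4b\Phi_t-2\Delta b-4b^2$.*

**Proof of Lemma 2.2.** We may assume that $Y$ is smooth. With $q=|\nabla\Phi|^2+\Phi_t$, we have $e^\Phi(Y_t-\Delta Y)=P_1v+P_2v$, where
$$P_1v=-\Delta v-qv,\qquad P_2v=v_t+2\nabla\Phi\cdot\nabla v+(\Delta\Phi)v .$$
Integration by parts gives
$$2\iint P_1v\,P_2v=\iint4D^2\Phi\nabla v\cdot\nabla v+(q_t+2\nabla\Phi\cdot\nabla q-\Delta^2\Phi)v^2 .$$
From $(P_1v-2bv)^2\ge0$ we get
$$\iint(P_1v)^2\ge\iint4b|\nabla v|^2-(4bq+2\Delta b+4b^2)v^2 .$$
Adding the two relations proves the lemma. $\square$

**Lemma 2.3.** *Let $0<\delta\le1$ and $n\ge1/\delta$. Suppose that $|Z_t-\Delta Z|\le|Z|\le1$ in $B_4\times(-2\delta,2\delta)$. If $\|Z\|_{L^2(B_2\times(-\delta,\delta))}\ge e^{-n}$, then*
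$$\|Z\|_{L^2(B_1\times(-2\delta,2\delta))}\ge e^{-C(d)n}.$$

**Proof of Lemma 2.3.** Take a smooth $\psi$ with values in $[0,1]$, equal to $0$ on $[-1,1]$ and to $1$ outside $(-5/4,5/4)$. On $1/2\le|x|\le4$, use Lemma 2.2 with
$$\Phi=\tau\big(|x|^{-1}-2\psi(t/\delta)\big),\qquad b=\tfrac32\tau|x|^{-3}.$$
Here $D^2\Phi+bI\ge0$, $(D^2\Phi-bI)\nabla\Phi\cdot\nabla\Phi=\frac12\tau^3|x|^{-7}$ and $|\mathcal R|\le C(\tau\delta^{-2}+\tau^2\delta^{-1})$. So for $\tau\ge C/\delta$,
$$\tau^3\iint e^{2\Phi}Y^2\le C\iint e^{2\Phi}|Y_t-\Delta Y|^2 .$$
Let $Y=\chi Z$, where $\chi=1$ on $\{3/4\le|x|\le3,\ |t|\le5\delta/4\}$ and $\chi$ is supported in $\{1/2\le|x|\le7/2,\ |t|\le3\delta/2\}$. On the support of the derivatives of $\chi$, we have $\Phi\le2\tau$ if $|x|\le3/4$, and $\Phi\le\tau/3$ otherwise. On $(B_2\setminus B_1)\times(-\delta,\delta)$ we have $\Phi\ge\tau/2$. Absorbing the zero order term and using Caccioppoli's inequality, we obtain
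$$e^{-n}\le C\delta^{-1}\big(e^{2\tau}\|Z\|_{L^2(B_1\times(-2\delta,2\delta))}+e^{-\tau/6}\big).$$
Take $\tau$ to be a large multiple of $n$. $\square$

We now carry a lower bound from the vertex of a space-time cone to its far end.

**Lemma 2.4.** *Let $\beta$ be admissible. There is $\varepsilon=\varepsilon(d,\theta,\beta)\in(0,1/4)$ such that for every $A\ge1$ there are $c,C>0$, depending only on $d,\theta,\beta,A$, with the following property. Let $|\nu|=1$, $R\ge C$ and*
$$W=\{(x,t)\mid |x|<4R,\ \ x\cdot\nu-\sigma|x|>2(\varepsilon+A|t|)\}.$$
*Suppose that $|Z|$ satisfies (a) and (c) of Lemma 2.1 for $|t|\le2R$. Suppose that $Z$ is a continuous solution of $Z_t-\Delta Z=\tilde VZ$ in $W$, where $\tilde V=0$ in case (i) and $|\tilde V|\le R^{-2}$ in case (ii). Then there is $(x_1,t_1)$ such that*
$$B(x_1,cR)\times[t_1-cR,t_1+cR]\subset W,\qquad |Z(x_1,t_1)|\ge e^{-CR^\beta}.$$

In $W$ we have $A|t|<|x|/2$. Hence $|t|<2R$ and $|Z|\le e^{A+2|x|}$ there.

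**Proof of Lemma 2.4 in case (i).** Decreasing $\beta$ slightly, we may assume that $\beta\ne2$. Fix $\theta_1<\theta_2<\theta$ with $\beta>\pi/\theta_1$.

(1) *An averaging kernel.* There is an entire function $g$, nonnegative on $\mathbb R$ and with $\int_{\mathbb R}g=1$, such that
$$|g(\zeta)|\le C\exp\big(-c|\zeta|^\beta+C|\operatorname{Im}\zeta|^\beta\big).\tag{2.5}$$
Indeed, let $k=\lfloor\beta/2\rfloor+1$ and $p=\beta/k\in(1,2)$. Put $g_0(\zeta)=\prod_{n\ge1}\operatorname{sinc}(n^{-1/p}\zeta)$, where $\operatorname{sinc}\eta=\sin\eta/\eta$. For the factors with $n\le(|\zeta|/e)^p$, use $|\operatorname{sinc}\eta|\le e^{|\operatorname{Im}\eta|-1}$, valid for $|\eta|\ge e$. For the others, use $|\operatorname{sinc}\eta|\le e^{|\operatorname{Im}\eta|^2}$. This gives
$$|g_0(\zeta)|\le C\exp\big(-c|\zeta|^p+C|\operatorname{Im}\zeta||\zeta|^{p-1}\big).$$
Since $|\operatorname{Im}\zeta^k|\le k|\operatorname{Im}\zeta||\zeta|^{k-1}$, Young's inequality shows that a multiple of $g_0(\zeta^k)^2$ has the required properties. For $\mu\ge1$ put $g_\mu(t)=\mu g(\mu t)$.

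(2) *The regions.* For $K\ge4$ and $r>0$, let
$$\Sigma_r=\{\zeta\in\mathbb C\mid|\arg\zeta|<\theta_1/2,\ r/2<\operatorname{Re}\zeta<3Kr\},$$
$$D_r=\{x\in\mathbb R^d\mid x\cdot\nu>|x|\cos(\theta_2/2),\ r/4<x\cdot\nu<4Kr\}.$$
The map $\zeta\mapsto\big((2\zeta-r)/(5Kr)\big)^{\pi/\theta_1}$ sends a subdomain of $\Sigma_r$ conformally onto the right half of the unit disc. The image of $[Kr,2Kr]$ contains the fixed segment $[(2/5)^{\pi/\theta_1},(3/5)^{\pi/\theta_1}]$. The image of $[r,2r]$ lies between $(5K)^{-\pi/\theta_1}$ and this segment. By Hopf's lemma, the harmonic measure of $[Kr,2Kr]$ in $\Sigma_r\setminus[Kr,2Kr]$ is at least $c(\theta_1)K^{-\pi/\theta_1}$ on $[r,2r]$. Fix $K$ so that this number is at least $2K^{-\beta}$.

By (c), $|Z(\cdot,0)|\ge1$ at some point of $B(\nu/2,\varepsilon)$. Translating $Z$ and $W$ in space by less than $\varepsilon$, we may assume that $|Z(\nu/2,0)|\ge1$. On $D_r$ we have $x\cdot\nu-\sigma|x|\ge(\cos(\theta_2/2)-\sigma)r/4$. Take $\varepsilon$ small in terms of $\theta$ and $\theta_2$, and then $c_0$ small in terms of these, $K$ and $A$. For $1/4\le r\le c_0R$, the $cr$-neighbourhood of $D_r\times[-3c_0r,3c_0r]$ then lies in $W$. By interior estimates, $|Z|+|\nabla Z|+|Z_t|\le e^{Cr}$ on this cylinder.

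From now on $r$ is in this range, and constants are independent of $r$ and $\mu$. Define
$$Z_r(\xi)=\int_{|t|\le c_0r}g_\mu(t)Z(\xi\nu,t)\,dt,\qquad r/2<\xi<3Kr .$$

(3) *Holomorphic continuation.* We claim that there is a holomorphic function $F_r$ on $\Sigma_r$ with
$$|F_r|\le e^{C_1\mu r^\beta}\ \text{ on }\Sigma_r,\qquad |F_r-Z_r|\le E_r:=e^{Cr-c(\mu r)^\beta}\ \text{ on }(r/2,3Kr).\tag{2.6}$$
Write $y'=y-(y\cdot\nu)\nu$. The set $P_r=\{y\mid y\cdot\nu+i|y'|\in\overline{\Sigma_r}\}$ is a compact subset of $D_r$. By dilating fixed functions, choose $\chi\in C_c^\infty(D_r)$ equal to $1$ near $P_r$, and $\psi\in C_c^\infty(-3c_0r,3c_0r)$ equal to $1$ on $[-2c_0r,2c_0r]$. Then $\chi\psi Z=Y_1+Y_2$, where
$$Y_i(t)=\int_{-\infty}^tG_{t-s}*f_i(s)\,ds,\qquad f_1=-\psi(2\nabla\chi\cdot\nabla Z+Z\Delta\chi),\qquad f_2=\psi'\chi Z .$$
All four functions $f_i,Y_i$ are bounded by $e^{Cr}$.

For $|t|\le c_0r$, only times with $t-s\ge c_0r$ contribute to $Y_2(t)$. Hence $Y_2(\zeta\nu,t)$ is entire in $\zeta$ and bounded by $e^{Cr}$ on $\Sigma_r$. For real $\xi$ define
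$$F_r(\xi)=\int_{\mathbb R}g_\mu(t)Y_1(\xi\nu,t)\,dt+\int_{|t|\le c_0r}g_\mu(t)Y_2(\xi\nu,t)\,dt .$$
The second estimate in (2.6) follows from (2.5). It remains to continue the first integral. It equals $\iint H(q(\xi,y),s)f_1(y,s)\,dy\,ds$, where
$$q(\zeta,y)=(\zeta-y\cdot\nu)^2+|y'|^2,\qquad H(q,s)=\int_0^\infty g_\mu(s+t)(4\pi t)^{-d/2}e^{-q/4t}\,dt .$$
If $\zeta\in\overline{\Sigma_r}$ and $q(\zeta,y)\in(-\infty,0]$, then $\operatorname{Re}\zeta=y\cdot\nu$ and $|\operatorname{Im}\zeta|\ge|y'|$, so that $y\in P_r$. Thus, for $y\in\operatorname{supp}\nabla\chi$, the number $q$ avoids $(-\infty,0]$. By scaling and compactness, $cr^2\le|q|\le Cr^2$.

For $\alpha=\arg q\in(-\pi,\pi)$, replace the path of integration in $H$ by three pieces: the segment from $0$ to $e^{i\alpha}r/\mu$, the shorter arc of $|t|=r/\mu$ from there to $r/\mu$, and the ray $[r/\mu,\infty)$. By Cauchy's theorem the value is unchanged when $\alpha$ is varied slightly with $q$ fixed. This therefore continues $H(\cdot,s)$ holomorphically to $\mathbb C\setminus(-\infty,0]$.

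On the segment, $|t^{-d/2}e^{-q/4t}|\le C|q|^{-d/2}\le C$. On the arc and the ray, this quantity is at most $(\mu/r)^{d/2}e^{C\mu r}$. On the segment and the arc, (2.5) gives $|g_\mu(s+t)|\le C\mu e^{Cr^\beta}$ for all real $s$. On the ray, $g_\mu(s+\cdot)$ has integral at most $1$. Since $r\ge1/4$ and $\beta>1$, we get $|H|\le e^{C\mu r^\beta}$. This proves (2.6).

(4) *Iteration.* Let $m_r=\max_{[r,2r]}|Z_r|$ and $C_2=C_1+3\cdot4^\beta$. After changing the constants in $E_r$, (2.5) also gives $|Z_{Kr}-Z_r|\le E_r$ on $[Kr,2Kr]$ whenever $Kr\le c_0R$. Since $\beta>1$ and $g_\mu$ is an approximate identity, we can fix $\mu$, independently of $Z$ and $R$, so that
$$m_{1/4}\ge|Z_{1/4}(1/2)|\ge\tfrac12,\qquad E_r\le\tfrac14e^{-C_2\mu(Kr)^\beta}\quad\text{for all }r\ge1/4 .$$
We show by induction that $m_r\ge e^{-C_2\mu r^\beta}$ for $r=K^j/4\le c_0R$. This is true for $j=0$. If it holds for $r$, then $\max_{[r,2r]}|F_r|\ge\frac12e^{-C_2\mu r^\beta}$. The two-constants theorem and the choice of $K$ give
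$$\max_{[Kr,2Kr]}|F_r|\ge\Big(\tfrac12e^{-(C_1+C_2)\mu r^\beta}\Big)^{K^\beta/2}\ge2e^{-C_2\mu(Kr)^\beta}.$$
Subtracting $2E_r$ gives the claim for $Kr$.

The largest such $r$ is comparable with $R$. For this $r$, we have $|Z(\xi\nu,t)|\ge m_r$ for some $\xi\in[r,2r]$ and $|t|\le c_0r$. This is the required point. $\square$

**Proof of Lemma 2.4 in case (ii).** (1) *The weight.* By admissibility, we can choose $\sigma_2\in(\sigma,1)$ and $\kappa_0$ with
$$\sigma_2^\beta<\kappa_0<(\beta-1)(1-\sigma_2^2)-\sigma_2^\beta .$$
Following [14], put $f(x)=(x\cdot\nu)^\beta-\sigma_2^\beta|x|^\beta$, and let $b_0(x)=\beta\kappa_0|x|^{\beta-2}$. For $|x|=1$ and $x\cdot\nu\ge\sigma_2$,
$$\beta^{-1}\nabla f=(x\cdot\nu)^{\beta-1}\nu-\sigma_2^\beta x,\qquad \beta^{-1}D^2f\ge(\beta-1)\,\nu\otimes\nu-\sigma_2^\beta I .$$
Since $\sigma_2^\beta\le\sigma_2(x\cdot\nu)^{\beta-1}$, the vector $\nabla f$ is nonzero and the sine of its angle with $\nu$ is at most $\sigma_2$. Hence
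$$D^2f+b_0I>0,\qquad (D^2f-b_0I)\nabla f\cdot\nabla f>0 .\tag{2.7}$$
By compactness and homogeneity, (2.7) holds on $\{x\ne0\mid x\cdot\nu\ge\sigma_1|x|\}$ for some $\sigma_1\in(\sigma,\sigma_2)$.

Let $c_0=(\sigma_1-\sigma)/(8A)$ and
$$\phi(x,t)=f(x)-\big(\eta^2|x|^2+4t^2/c_0^2\big)^{\beta/2}.$$
For $j=1,2$, the spatial derivatives of order $j$ of the last term are at most $C\eta^\beta|x|^{\beta-j}$, uniformly in $t$ and $c_0$. So we can fix $\eta>0$, independently of $A$, such that $\phi$ satisfies (2.7) in place of $f$, and $\phi(\nu,0)>0$.

Choose $\kappa\in(0,1/4)$ such that $\overline B(\nu/2,\kappa)\subset\{x\cdot\nu>\sigma_1|x|\}$ and $\phi(\cdot,0)>2\kappa$ on this ball. Put $\varepsilon=(\sigma_1-\sigma)\kappa/16$, which does not depend on $A$.

(2) *The estimate.* Let
$$\mathcal C=\{(x,t)\mid x\cdot\nu\ge\sigma_1|x|,\ |t|\le c_0|x|,\ \kappa/2\le|x|\le2R\}.$$
On $\mathcal C$ we have $x\cdot\nu-\sigma|x|-2(\varepsilon+A|t|)\ge(\sigma_1-\sigma)|x|/2$. Thus $W$ contains the $c|x|$-neighbourhood of each $(x,t)\in\mathcal C$. Interior estimates give $|Z|+|\nabla Z|\le Ce^{C|x|}$ on $\mathcal C$.

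Apply Lemma 2.2 with $\Phi=\tau\phi$ and $b=\tau b_0$. The terms of $\mathcal R$ are homogeneous in $(x,t)$ of degrees $\beta-2$, $2\beta-3$, $\beta-4$ and $2\beta-4$. None of these exceeds $3\beta-4$, so $|\mathcal R|\le C\tau^2|x|^{3\beta-4}$ on $\mathcal C$ for $\tau\geq1$. For $\tau$ large and $Y$ supported in $\mathcal C$, we obtain
$$\tau^3\iint|x|^{3\beta-4}e^{2\tau\phi}Y^2\le C\iint e^{2\tau\phi}|Y_t-\Delta Y-\tilde VY|^2 .\tag{2.8}$$
The potential has been absorbed by means of $\tilde V^2\le R^{-4}\le C|x|^{3\beta-4}$.

The function $\phi$ is negative where $x\cdot\nu=\sigma_1|x|$ or $|t|=c_0|x|$. Choose a smooth $\chi_0(x,t)$, homogeneous of degree zero, which vanishes near these two surfaces and equals $1$ near $\{\phi\ge0\}$. Choose $\chi_1(|x|)$ supported in $(\kappa/2,2R)$, equal to $1$ on $[\kappa,R]$, with derivatives bounded independently of $R$. Take $Y=\chi_0\chi_1Z$ in $\mathcal C$.

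On $B(\nu/2,\varepsilon)\times(-c,c)$ we have $\phi\ge2\kappa$ and $Y=Z$. By (c), the left side of (2.8) is at least $ce^{4\kappa\tau}$. On the support of the derivatives of $\chi_0$ we have $\phi\le-c|x|^\beta$, so for large $\tau$ these terms contribute at most $C$. Everywhere in $\mathcal C$ we have $\phi\le|x|^\beta$, and in particular $\phi\le\kappa$ for $|x|\le\kappa$. Therefore
$$ce^{4\kappa\tau}\le Ce^{2\kappa\tau}+CR^{d+1}e^{2\tau(2R)^\beta}\max_{\mathcal C\cap\{|x|\ge R\}}\big(Z^2+|\nabla Z|^2\big).$$
Fix $\tau$ large, independently of $R$. Then the maximum is at least $e^{-CR^\beta}$. By the interior gradient estimate, $|Z|\ge e^{-CR^\beta}$ at some point within distance $1$ of $\mathcal C\cap\{|x|\ge R\}$. $\square$

**Remark 2.1.** For $d\ge2$, Lemma 2.4 is false if $\beta<\pi/\theta$. A multiple of the harmonic function $\operatorname{Re}\exp(-(x\cdot\nu+ix\cdot\nu')^{\pi/\theta})$, with $\nu'$ a unit vector orthogonal to $\nu$, shows this. Functions of this kind underlie Escauriaza's example in [14]. So $L<1$ is the limit of the present method for null controllability.

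**Proof of Theorem 1.3.** Constants depend only on the data and $\beta$, and $h$ is small. Let $\|f\|=1$. We may assume that $\|z(s+h)\|>e^{-1/h}$. Since $\|z(s+h)\|\le e^{Mh}$, it suffices to prove
$$\|z\|_{L^2(\mathcal O\cap\{s<t<s+h\})}\ge e^{-Ch^{-\beta}}.\tag{2.9}$$

(1) *The vertex.* By (1.2), $|z|\le Ch^{-d/4}$ for $s+h/2\le t\le s+h$. Let $N=\lfloor1/(2h)\rfloor$ and
$$w(x,t)=|z(hx,\,s+h+h^2t)|,\qquad -N\le t\le0 .$$
By Lemma 1.1, $w$ satisfies (2.1) when $Mh^2\le1$. The sections have bounded measure, so $w(x_0,0)\ge ce^{-1/h}$ for some $x_0$. Hence $\sup w\le e^{3N}w(x_0,0)$ for small $h$.

Apply Lemma 2.1 with the $\varepsilon$ of Lemma 2.4. We obtain a point $(\hat x,\hat t)$ and a number $a\ge e^{-C/h}$ such that the absolute value of
$$Z(x,t)=a^{-1}z(\hat x+\rho hx,\ \hat t+\rho^2h^2t)$$
satisfies (a), (b) and (c) for $|t|\le N/4$. The corresponding original times lie in $(s+h/2,s+h)$.

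(2) *The cone lies in the domain.* Let $\nu$ be given by (H1) at $(\hat x,\hat t)$. Put $R=c_1/h$, with $c_1$ so small that
$$2R\le N/4,\qquad 4R\rho h\le r_0,\qquad M\rho^2h^2\le R^{-2}.$$
Let $(x,t)\in W$. By (b), there is $y$ with $|y|\le\varepsilon+A|t|$ and $Z(y,t)\ne0$. Since $z$ vanishes outside $Q$, the point $(y,t)$ belongs to the rescaled domain. Moreover $|y|<|x|<4R$ and
$$(x-y)\cdot\nu-\sigma|x-y|\ge x\cdot\nu-\sigma|x|-2|y|>0 .$$
By (H1), $(x,t)$ belongs to the rescaled domain too. So $Z$ solves the equation in all of $W$, and Lemma 2.4 applies. In the original variables, it gives a point $(y_0,t_1)$ and an interval $I=[t_1-ch,t_1+ch]\subset(s+h/2,s+h)$ with
$$B(y_0,c)\subset\Omega_I,\qquad |z(y_0,t_1)|\ge e^{-Ch^{-\beta}}.$$

(3) *From the cone to the control region.* By (H2) and Lemma 4.1 in the Appendix, there are points $y_1,\dots,y_m$ and $r>0$ such that
$$|y_{i+1}-y_i|\le r,\qquad B(y_i,4r)\subset\Omega_I,\qquad B(y_m,r)\times I\subset\mathcal O,\qquad Mr^2\le1 .$$
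Here $m$ and $r$ depend only on the data and $\beta$. Let $\delta_i=2^{i-m}ch$, and let $\mathcal N_i$ be the $L^2$ norm of $z$ on $B(y_i,r)\times(t_1-\delta_i,t_1+\delta_i)$. The local boundedness estimate on $B(y_0,h)\times(t_1-h^2,t_1)$ gives $\mathcal N_0\ge e^{-Ch^{-\beta}}$.

We have $B(y_i,r)\subset B(y_{i+1},2r)$ and $r^2/\delta_i\le C/h\le Ch^{-\beta}$. Divide $z$ by its bound $Ch^{-d/4}$, rescale by $r$ around $(y_{i+1},t_1)$, and apply Lemma 2.3. It shows that $\mathcal N_i\ge e^{-Ch^{-\beta}}$ implies $\mathcal N_{i+1}\ge e^{-C'h^{-\beta}}$. After $m$ steps we reach (2.9). $\square$

## 3 Rapid stabilization and null controllability

**Step 1. The feedback on one short interval**

Fix $[s,s']\subset J$ with $s'-s=h\le h_0$, and let
$$\Lambda(t)=\int_t^{s'}S(s',r)\mathbf 1_{\omega_r}S(s',r)^*\,dr .$$
On $[s,s']$, conditions (H1) and (H2) are invariant under time reversal. By Lemma 1.1, inequality (1.3) therefore holds for the adjoint system. Squaring it gives
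$$\|S(s',s)^*\xi\|^2\le D^2\langle(\Lambda(s)+\delta)\xi,\xi\rangle,\qquad D^2=2e^{2Ch^{-\beta}},\quad\delta=2e^{-2/h}D^{-2}.\tag{3.1}$$
For $s\le t<s'$ define
$$\mathcal K(t)=-\mathbf 1_{\omega_t}S(s',t)^*(\Lambda(t)+\delta)^{-1}S(s',t).\tag{3.2}$$
This family is strongly measurable, and $\|\mathcal K(t)\|\le e^{2Mh}/\delta\le e^{Ch^{-\beta}}$. By Gronwall's inequality, the closed-loop integral equation has at most one solution.

**Step 2. The closed-loop solution**

Given $t_0\in[s,s')$ and $u(t_0)$, put
$$\xi=(\Lambda(t_0)+\delta)^{-1}S(s',t_0)u(t_0),\qquad U(t)=-\mathbf 1_{\omega_t}S(s',t)^*\xi .$$
The corresponding state satisfies
$$S(s',t)u(t)=S(s',t_0)u(t_0)-(\Lambda(t_0)-\Lambda(t))\xi=(\Lambda(t)+\delta)\xi .$$
Thus $U(t)=\mathcal K(t)u(t)$, so $u$ is the closed-loop solution, and $u(s')=\delta\xi$. Since $\|\xi\|\le e^{Mh}\delta^{-1}\|u(t_0)\|$, we have
$$\|u(t)\|+\|U(t)\|\le e^{Ch^{-\beta}}\|u(t_0)\|,\qquad t_0\le t\le s' .\tag{3.3}$$

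Now let $t_0=s$ and $E=\langle(\Lambda(s)+\delta)\xi,\xi\rangle$. By (3.1),
$$E=\langle u(s),S(s',s)^*\xi\rangle\le D\sqrt E\,\|u(s)\| .$$
Hence $\|u(s')\|^2=\delta^2\|\xi\|^2\le\delta E\le2e^{-2/h}\|u(s)\|^2$. As $h<1$, this gives
$$\|u(s+h)\|\le e^{-1/(2h)}\|u(s)\| .\tag{3.4}$$

**Step 3. Proof of Theorem 1.2**

It suffices to treat large $\lambda$. Take $h=(2\lambda)^{-1/2}$, and use (3.2) on each interval $[nh,(n+1)h)$. By (3.4), each complete interval multiplies the norm by at most $e^{-\lambda h}$. The interval $[s,t]$ consists of complete intervals and at most two incomplete ones, to which (3.3) applies. Therefore
$$\|u(t)\|\le e^{2Ch^{-\beta}+2\lambda h}\,e^{-\lambda(t-s)}\|u(s)\| .$$
Since $h^{-\beta}+\lambda h\le C\lambda^{\beta/2}$, the theorem follows. $\square$

**Step 4. Proof of Theorem 1.1**

Let $p=\gamma/(\gamma-\beta)$. The condition $\gamma>\beta/(2-\beta)$ gives
$$p>1,\qquad p\beta<p+1,\qquad p\beta/(p-1)=\gamma .$$
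Put $h_j=j^{-p}$. Choose an integer $j_0\le CT^{-1/(p-1)}$ such that $h_{j_0}\le h_0$ and $T'=\sum_{j\ge j_0}h_j\le T$. Divide $[0,T')$ into consecutive intervals of lengths $h_{j_0},h_{j_0+1},\dots$, and use (3.2) on each. On the interval of length $h_j$, (3.3) and (3.4) yield
$$\|u(t)\|+\|U(t)\|\le\exp\Big(Cj^{p\beta}-\frac12\sum_{j_0\le i<j}i^p\Big)\|u_0\|\le\exp\big(C'j_0^{p\beta}-j\big)\|u_0\| .$$
The last inequality is clear for $j\le2j_0$. For $j>2j_0$ it holds because the sum is at least $cj^{p+1}$ and $p\beta<p+1$.

Since $j_0^{p\beta}\le CT^{-\gamma}$, the control has the stated bound, and $\|u(t)\|\to0$ as $t\uparrow T'$. Letting $t\uparrow T'$ in
$$u(T')=S(T',t)u(t)+\int_t^{T'}S(T',r)\mathbf 1_{\omega_r}U(r)\,dr$$
gives $u(T')=0$. Take $U=0$ after time $T'$. $\square$

## 4 Appendix

**Proof of Lemma 1.1.** The composition law is the Markov property, and it holds at every point. Dropping the constraint on the path for $r>0$ gives (1.2). In particular, $z$ is locally bounded for $t>s$.

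Take a small cylinder whose closure lies in $Q\cap\{t>s\}$. By the strong Markov property at the exit time, $z$ is there the sum of a bounded caloric function and the Green potential of $Vz$. Interior parabolic regularity gives the continuity, the Sobolev regularity and the equation.

Brownian motion with Lebesgue initial measure is invariant under time reversal. Applying this to $\langle S(t,s)f,\xi\rangle$ identifies the adjoint. Finally, the graph of a path is compact, so it lies in $Q$ if and only if it lies in $Q_n$ for large $n$. Dominated convergence and (1.2) give the last assertion. $\square$

**Lemma 4.1.** *Assume (H1). Let $I\subset J$ be a compact interval of length at most $r_0$, possibly a point, such that $\Omega_I$ is connected and has diameter at most $D_0$. If $B(y,r)$ and $B(\tilde y,r)$ lie in $\Omega_I$, then $y$ and $\tilde y$ are joined by a polygonal line of length at most $C$ whose $c$-neighbourhood lies in $\Omega_I$. Here $c,C>0$ depend only on $d,\theta,r_0,D_0,r$.*

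**Proof of Lemma 4.1.** Let $\kappa=(1-\sigma)/20$ and $r_1=\kappa r_0$. Note that $B(t\nu,10\kappa t)\subset\Gamma(\nu)$ for $t>0$. Cover $\Omega_I$ by a bounded number of balls $B(x_i,r_1)$ with $x_i\in\Omega_I$. Fix $t_0\in I$, let $\nu_i$ be given by (H1) at $(x_i,t_0)$, and put $p_i=x_i+r_0\nu_i/2$.

Suppose that $B(x,r')\subset\Omega_I\cap B(x_i,3r_1)$. Then $p_i-x\in\Gamma(\nu_i)$. Translating this ball along $p_i-x$ and using (H1), we see that the $r'$-neighbourhood of $[x,p_i]$ lies in $\Omega_I$. With $r'=\min(r,r_1)$, this joins each of $y$ and $\tilde y$ to some $p_i$.

If $x\in\Omega_I\cap B(x_i,r_1)\cap B(x_j,r_1)$, then the ball $B(x+r_1\nu_i,10\kappa r_1)$ lies in $\Omega_I\cap B(x_i,3r_1)\cap B(x_j,3r_1)$. So its centre is joined in the same way to both $p_i$ and $p_j$. Since $\Omega_I$ is connected, any two indices are linked by a sequence of such overlaps without repetition. $\square$

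**Proof of Corollary 1.1.** Each $\beta\in(1,2)$ satisfies condition (ii) of Definition 1.1 when $\sigma$ is small. So it suffices to verify (H1) and (H2) for every $\sigma\in(0,1)$, with $r_0$ depending on $\sigma$.

(1) Write $\Omega=\{\varphi>0\}$, where $\varphi\in C^1$, $\partial\Omega=\{\varphi=0\}$ and $\nabla\varphi\ne0$ on $\partial\Omega$. Put $\varphi_t=\varphi\circ\Psi_t^{-1}$. Then $\varphi_t$ and $\nabla\varphi_t$ are continuous in $(x,t)$, and the lateral boundary is compact.

If the cylinder in (H1) misses the lateral boundary, it lies inside or outside $Q$, and there is nothing to prove. Otherwise, for small $r_0$, the vector $\nabla\varphi_t/|\nabla\varphi_t|$ stays within $\sigma$ of a fixed unit vector $\nu$ on the cylinder. Then $\varphi_t$ increases along segments with direction in $\Gamma(\nu)$, which is (H1).

Let $t_0\in I$ and $|I|\le r_0$. By (H1), each $x\in\Omega_I$ is joined in $\Omega_I$ to the point $x+r_0\nu/2$, whose distance from $\partial\Omega_{t_0}$ is bounded below. By Lemma 4.1 for the interval $\{t_0\}$, any two such points are joined by a line in $\Omega_{t_0}$ at distance at least $c$ from $\partial\Omega_{t_0}$. By uniform continuity of $\Psi$, this line misses $\partial\Omega_t$ for all $t\in I$ when $|I|$ is small, and so it lies in $\Omega_I$. Thus $\Omega_I$ is connected. The ball required in (H2) exists by compactness of $J$, after decreasing $r_0$.

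(2) The gauge function $p(x)=\inf\{r>0\mid x\in r\Omega\}$ is $C^1$ with nonzero gradient away from the origin, and $\Omega_t=\{p<l(t)\}$. The set $Q$ is relatively open because $l$ is lower semicontinuous.

On a small ball meeting $\{1\le p\le l_*\}$, the vector $-\nabla p/|\nabla p|$ stays within $\sigma$ of a fixed unit vector. This gives (H1) on such balls, and on the others (H1) is trivial. Moreover $\Omega_I=(\min_Il)\,\Omega$ is connected and contains $\omega$, which gives (H2). Neither $r_0$ nor $D_0$ depends on $l$ except through $l_*$. $\square$
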